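\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{definition}{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ot}{\widetilde{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\title{Randomized Polynomial-Round MST in the Congested Clique\\ Takes $\Theta(n\log n)$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Congested Clique with known identifiers (KT1), randomized algorithms can compute a \emph{minimum spanning tree (MST)} with $\ot(n)$ messages (King et al., PODC 2015; Hegeman et al., PODC 2015), even in a sub-logarithmic number of rounds (Pemmaraju and Sardeshmukh, 2016). These results leave open whether $O(n)$ messages suffice.

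This paper shows that they do not, and determines the optimal number. Every Monte Carlo MST algorithm that runs in polynomially many rounds sends $\Omega(n\log n)$ messages in expectation on some input with $O(\log n)$-bit weights. The algorithm may use shared randomness and arbitrary local computation. The bound also holds in the KT1 \textsc{Congest} model. In the Congested Clique it is matched by an algorithm that uses $O(n\log n)$ messages and $O(\log^2 n)$ rounds and is correct with high probability.

The lower bound has two parts. (i) To rule out a light edge across a cut, a low-communication algorithm must convey $\Omega(\log n)$ bits about the weight threshold to a typical pair of nodes. (ii) These costs add up over $\Omega(\log n)$ nested cuts, even if the thresholds are encoded jointly.
\end{abstract}

\section{Introduction}

In the \emph{Congested Clique}, $n$ nodes communicate in synchronous rounds, and any two of them may exchange $O(\log n)$ bits per round. Each node starts with its incident edges in a weighted input graph. The round complexity of MST in this model is settled: a line of work beginning with Lotker et al.~\cite{LPPP,HPPSS,GP} ended with $O(1)$-round algorithms~\cite{JN,Now}.

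The \emph{message complexity} is less well understood. King, Kutten, and Thorup~\cite{KKT15} gave an algorithm with $O(n\log^2 n/\log\log n)$ messages. Hegeman et al.~\cite{HPPSS} achieved $\ot(n)$ messages\footnote{$\ot$ suppresses factors polylogarithmic in $n$. Logarithms are in base 2.} in polylogarithmically many rounds, and proved that $\Omega(n)$ messages are necessary. Pemmaraju and Sardeshmukh~\cite{PS} reduced the number of rounds to $o(\log n)$ while keeping $\ot(n)$ messages.

These algorithms share one step. The nodes of a component are told a weight threshold, each node sketches its edges below the threshold, and the sketches are added so that internal edges cancel. A node belongs to as many as $\log n$ nested components, so announcing the thresholds already takes $n\log n$ messages. We show that no algorithm with polynomially many rounds avoids this cost.

\paragraph{Our Contributions.} The main result is the following lower bound.

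\begin{theorem}\label{thm:lower}
Consider a randomized Congested Clique algorithm, possibly with shared randomness, that halts within $R$ rounds and outputs the MST with probability at least $2/3$ on every input with $O(\log n)$-bit weights. On some input it sends
\[
\Omega\!\left(\frac{n\log^2 n}{\log (nR)}\right)
\]
messages in expectation. For $R\le \mathrm{poly}(n)$ this is $\Omega(n\log n)$.
\end{theorem}

To our knowledge, this is the first superlinear message lower bound for MST that applies to all polynomial-round Monte Carlo algorithms with known identifiers. Some bound on $R$ is needed, since a node can transmit its whole input by choosing the round in which it sends a single message~\cite{HPPSS}. A short algorithm shows that the theorem is tight for polynomial $R$.

\begin{theorem}\label{thm:upper}
There is a randomized Congested Clique algorithm that uses $O(n\log n)$ messages and $O(\log^2 n)$ rounds and, for $O(\log n)$-bit weights, outputs the MST with probability at least $1-1/n$.
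\end{theorem}

\paragraph{Applications.} The polylogarithmic overhead in the $\ot(n)$ bounds of~\cite{KKT15,HPPSS,PS} cannot be removed: any algorithm with $O(n)$ messages needs $2^{\Omega(\log^2 n)}$ rounds. Our hard inputs are complete weighted graphs, on which the Congested Clique and the KT1 \textsc{Congest} model coincide. Theorem~\ref{thm:lower} therefore holds in KT1 \textsc{Congest} as well.

\subsection{Technical Preliminaries}

\paragraph{Congested Clique model.} The nodes have identifiers $1,\dots,n$, known to all. Ties between weights are broken by the identifiers of the endpoints. At the end, each node must know its incident MST edges.

\paragraph{Histories.} Fix a deterministic algorithm. The \emph{history} $\ell_v$ of node $v$ lists the messages that $v$ sends and receives, each with its round and its other endpoint. Histories are written in a prefix-free code, and $|\ell_v|$ is the length in bits. The \emph{transcript} $\Pi$ is the tuple of all histories. A node with a given input \emph{accepts} a history if, when fed the incoming messages listed there, it sends exactly the outgoing messages listed there.

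\begin{fact}\label{fact:accept}
(a) An input produces the transcript $\Pi$ if and only if every node accepts its history in $\Pi$.
(b) Suppose that the nodes of a set $Q$ have the same histories in transcripts $\Pi$ and $\Pi'$, and that on some input every node outside $Q$ accepts both of its histories. Then $\Pi=\Pi'$.
\end{fact}

Both parts follow by induction on rounds, because the next messages of a node are determined by its input and by what it has received.

\paragraph{Information theory.} We write $H$, $I$, $\KL$, and $\TV$ for entropy, mutual information, relative entropy, and total variation distance. Two laws are \emph{within $\delta$} if their total variation distance is at most $\delta$. The law $\pi$ conditioned on a set $A$ is $\pi|_A$, and $\KL(\pi|_A\,\|\,\pi)=\log(1/\pi(A))$. We use the standard inequalities
\begin{equation}\label{eq:standard}
\TV(\rho,\pi)^2\le \KL(\rho\|\pi),\qquad
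\sum_y\big(\sqrt{\rho(y)}-\sqrt{\pi(y)}\big)^2\le \KL(\rho\|\pi).
\end{equation}
We also use \emph{superadditivity}: if $\pi$ is a product law, then the marginals satisfy $\sum_i\KL(\rho_i\|\pi_i)\le\KL(\rho\|\pi)$.

\subsection{Technical Overview}

Each edge is known to both of its endpoints, and this blocks the usual reductions from two-party communication. If one party simulates a node set $S$, it can send the minimum spanning forest of the graph induced by $S$. This takes $O(\log n)$ bits per node of $S$, after which the other party knows the MST. We need a bound of $\Omega(\log^2 n)$ bits per node.

Consider first a single random cut. Each side contains many random \emph{filler} edges with weights in $[d]=\{1,\dots,d\}$, where $d=n^{\Omega(1)}$. Far fewer edges cross the cut, though still polynomially many, and all of them are heavier than a random threshold $\tau$. The algorithm must notice if we plant one more crossing edge $ab$ of weight exactly $\tau$. We show that when nothing is planted, the histories of a typical pair $a,b$ confine $\tau$ to a list of $d/n^{\Omega(1)}$ values.

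\begin{description}
\item[Every algorithm uses a checksum.] Let $X$ and $Y$ be two small groups of filler edges at $a$ and $b$. For most weights $w$, adding the edge $ab$ with weight $w$ can be hidden from the histories of $a$ and $b$ by changing $X$, or by changing $Y$. So the planted edge must be caught by the other nodes. We extract from their histories an approximate ``checksum'' that can be computed either from $X$ or from $Y$. The two computations agree if $ab$ is absent or heavier than $\tau$. They disagree if $ab$ has weight $\tau$.

\item[One pair of histories supports few thresholds.] An edge of weight $s$ breaks the checksum for threshold $s$ and preserves the checksums for all smaller thresholds. Each checksum therefore carries new information about $(X,Y)$. The entropy of $(X,Y)$ is much less than $d$, so only a few thresholds can have checksums.

\item[The costs add up.] The hard input nests such cuts in a binary tree of depth $\Omega(\log n)$. A threshold might be shared between two histories so that neither reveals it alone. An entropy inequality on trees shows that this saves at most a constant factor.
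\end{description}

Section~\ref{sec:lower} defines the hard inputs and derives Theorem~\ref{thm:lower} from two statements, which are proved in Sections~\ref{sec:cut} and~\ref{sec:tree}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\subsection{Related Work}

In KT1 networks with $m$ edges, $\Omega(m)$ messages are necessary for comparison-based algorithms~\cite{AGPV}. The sketching algorithms above, which build on ideas also found in~\cite{AGM}, lie outside that class. Superlinear bounds for unrestricted polynomial-round KT1 algorithms are known for other problems, such as spanners~\cite{Rob} and exact graph optimization~\cite{DPPPR}. For recent time--message trade-offs for MST in general networks, see~\cite{IKM}.

When each node sends one message to a referee, spanning forest and connectivity require $\Omega(\log^3 n)$ bits per node~\cite{NY,Yu}, and polynomially many bits if the error is exponentially small~\cite{RT}. These bounds do not allow interaction. Assadi, Kol, and Zhang~\cite{AKZ} prove multi-pass lower bounds for MST in dynamic streams. Their reductions, and the multiparty connectivity bound of~\cite{PVZ}, do not give each edge to both endpoints.

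The likelihood-ratio step of our proof follows the spirit of the corruption method~\cite{Raz}. The checksum is an approximate form of the common information of G\'acs and K\"orner~\cite{GK}. Our algorithm combines a subroutine of~\cite{KKT15} with a node-sampling analogue of the edge-sampling lemmas of~\cite{KKT95,PS}.

\section{The Lower Bound}\label{sec:lower}

\subsection{The hard inputs}

Set
\[
L=\lfloor 0.01\log n\rfloor,\qquad p=n^{-0.02},\qquad t=\lceil n^{0.03}\rceil,\qquad d=\lceil n^{0.04}\rceil,\qquad q=n^{-1.5}.
\]
The symbol $\infty$ denotes a fixed weight larger than $(L+1)d$. We assume that $2^L$ divides $n$. Otherwise we set aside fewer than $2^L$ nodes and give all their edges weight $\infty$; they communicate as usual, but their inputs never vary.

For $0\le j<L$, \emph{band} $j$ is the set of weights $B_j=\{(L-j)d+w: w\in[d]\}$. Bands with larger $j$ are lighter. The distribution $\mu$ is generated as follows, with independent choices in each step.

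\begin{enumerate}
\item \emph{Addresses.} Choose a uniformly random map $\alpha$ from the nodes to $\{0,1\}^L$ that takes every value equally often. The \emph{cluster} $V_\nu$ consists of the nodes whose address has prefix $\nu$. Every cluster has $\Omega(n^{0.99})$ nodes. For a pair $e$ of nodes, let $\nu(e)$ be the longest common prefix of their addresses.
\item \emph{Thresholds.} For each string $\nu$ of length less than $L$, choose $\tau_\nu\in[d]$ uniformly.
\item \emph{Fillers.} For each pair $e$, the filler $f_e$ takes each value in $\bigcup_{j<|\nu(e)|}B_j$ with probability $p/d$. Otherwise $f_e=\infty$.
\item \emph{Overrides.} \emph{Mark} each pair $e$ with $|\nu(e)|<L$ with probability $q$. For a marked pair, $\omega_e$ takes each value in $\{\tau_{\nu(e)}+1,\dots,d\}$ with probability $1/(2d)$, and is $\bot$ otherwise. For an unmarked pair, $\omega_e=\bot$.
\end{enumerate}
The weight of $e$ is $f_e$ if $\omega_e=\bot$, and $(L-|\nu(e)|)d+\omega_e$ otherwise. Note that $(\alpha,f)$ is independent of the thresholds.

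Next choose a \emph{test pair}. Pick $j\in\{0,\dots,L-1\}$, then $\nu\in\{0,1\}^j$, and then $a\in V_{\nu0}$ and $b\in V_{\nu1}$, all uniformly. Write $\tau=\tau_\nu$ and $W=\omega_{ab}$. We use three modifications of $\mu$. In each, $ab$ is declared marked and only $W$ is changed:
\begin{itemize}
\item in the \emph{null} experiment $\cN$, we set $W=\bot$;
\item in the \emph{marked} experiment $\cM$, we draw $W$ as for any marked pair;
\item in the \emph{planted} experiment $\cP$, we set $W=\tau$.
\end{itemize}
The input in $\cN$ differs from the input drawn from $\mu$ with probability at most $q$.

In $\cP$, the edge $ab$ belongs to the MST, because it is the lightest edge leaving $V_{\nu0}$. Indeed, any other such edge has weight $\infty$, or lies in a band $B_i$ with $i<j$, or lies in $B_j$ and has an override larger than $\tau$.

\subsection{Proof of Theorem~\ref{thm:lower}}

For a deterministic algorithm, let $k=\frac1n\sum_v\E_\mu|\ell_v|$. The next theorem, which concerns a sequence of algorithms with $n\to\infty$, is the core of the argument.

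\begin{theorem}\label{thm:cut}
Suppose that $k\le\log^2 n$, and that the transcript determines a set $F(\Pi)$ of at most $n$ pairs with $\Pr_{\cP}[ab\notin F(\Pi)]=o(1)$. Then, under $\mu$,
\[
H(\tau\mid \alpha,f,a,b,\ell_a,\ell_b)\le\log d-(0.003-o(1))\log n .
\]
\end{theorem}

The second ingredient is purely information-theoretic. Write $z|i$ for the prefix of $z$ of length $i$.

\begin{lemma}\label{lem:tree}
Let $(\tau_\nu)_{|\nu|<L}$ be independent, and let $(\ell_z)_{z\in\{0,1\}^L}$ be arbitrary discrete random variables of average entropy at most $k$. Let $z$ be uniform, and let $s_j$ be uniform among the strings whose longest common prefix with $z$ has length $j$. Then
\[
\sum_{j=0}^{L-1}\ \E_{z,s_j} I(\ell_z,\ell_{s_j};\tau_{z|j})\le 4k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the theorem fails. Then for infinitely many $n$ there are algorithms whose expected number $T$ of messages satisfies $T\log(nR)=o(n\log^2n)$.

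After round $R$, let each node tell node $1$ how many edges it outputs. If the total is $2(n-1)$, node $1$ collects these edges. This takes $O(n)$ messages in a known window of $O(n)$ rounds, so it adds $O(n\log n)$ bits to the histories. Every message of the original algorithm adds $O(\log(nR))$ bits.

Repeat the whole procedure independently a number of times that tends to infinity sufficiently slowly. Let $F(\Pi)$ be the tree collected in a majority of the runs, or $\emptyset$ if there is none. The error probability is now $o(1)$, and the expected total length of the histories is still $o(n\log^2 n)$. By Markov's inequality we can fix all coins so that $k=o(\log^2 n)$ and $\Pr_\cP[ab\notin F(\Pi)]=o(1)$.

Choose a uniform representative $v_z\in V_z$ for each $z\in\{0,1\}^L$. Conditioned on $\alpha$, $f$, and the representatives, the thresholds are independent and uniform. Apply Lemma~\ref{lem:tree} to the histories of the representatives, and average over the conditioning. For uniform $j$, the pair $\{v_z,v_{s_j}\}$ is distributed as the test pair. Hence
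\[
H(\tau\mid\alpha,f,a,b,\ell_a,\ell_b)\ge\log d-4k/L=\log d-o(\log n),
\]
which contradicts Theorem~\ref{thm:cut}.
\end{proof}

\section{Certifying a Threshold Reveals It}\label{sec:cut}

This section proves Theorem~\ref{thm:cut}, whose hypotheses are assumed throughout.

Choose uniformly two disjoint sets $Q,Q'$ of \emph{hubs}, each consisting of $t$ nodes of $V_{\nu0}\setminus\{a\}$ and $t$ nodes of $V_{\nu1}\setminus\{b\}$. The hubs are used only in the analysis. A pair is \emph{crossing} if it has one end in $V_{\nu0}$ and one in $V_{\nu1}$. For a crossing pair $e$ with no hub end, let $X_e$ be the $2t$ fillers that join an end of $e$ to a node of $Q$ on the same side. Define $Y_e$ in the same way from $Q'$. Put $X=X_{ab}$ and $Y=Y_{ab}$, and let $\pi,\pi'$ be their laws given the addresses and the chosen nodes.

The \emph{local view} $U$ consists of $\alpha,a,b,Q,Q',\ell_a,\ell_b$, together with all fillers and overrides on pairs containing $a$ or $b$, except for $W$, $X$, and $Y$. For each $w\in[d]\cup\{\bot\}$ it determines a measure
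\[
\sigma_w(x,y)=\pi(x)\,\pi'(y)\cdot\mathbf 1\big[\text{$a$ and $b$ accept $\ell_a$ and $\ell_b$ when }(W,X,Y)=(w,x,y)\big].
\]
Write $|\sigma_w|$ for its mass, $\sigma_w(x,\cdot)$ and $\sigma_w(\cdot,y)$ for its marginals, and $P_w=\sigma_w/|\sigma_w|$. Under $\cN$ we have $|\sigma_\bot|>0$.

\begin{definition}[Masked value]
A value $w\in[d]$ is \emph{masked} for $U$ if each of the two marginals of $\sigma_w$ is within $\ell_1$-distance $|\sigma_\bot|/10$ of the corresponding marginal of $\sigma_\bot$.
\end{definition}

If $w$ is masked, then $|\sigma_w|\ge0.9|\sigma_\bot|$, and each marginal of $P_w$ is within $1/10$ of that of $P_\bot$.

\begin{definition}[Checkable value]
A masked value $s$ is \emph{checkable} for $U$ if there are distributions $D(x)$ and $D'(y)$ over subsets of the range of $X$ such that:
\begin{enumerate}
\item[(C1)] a set drawn from $D(x)$ always contains $x$;
\item[(C2)] $\E_{(x,y)\sim P_w}\TV(D(x),D'(y))\le d^{-2}$ for $w=\bot$ and for every masked $w>s$;
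\item[(C3)] if $(x,y)\sim P_s$ and $G\sim D'(y)$, then $\Pr[x\in G]\le1/2$.
\end{enumerate}
\end{definition}

One may think of $G$ as the set of all $x$ with a given checksum. Both definitions depend on $U$ alone. We show that few values are unmasked, that $\tau$ is almost always unmasked or checkable, and that few values are checkable.

\subsection{Decoupling}

A few nodes with short histories cannot correlate the inputs of many others.

\begin{lemma}\label{lem:decouple}
Let the input be determined by independent variables $\xi_1,\dots,\xi_m$ with laws $\pi_1,\dots,\pi_m$. Let $S_0,\dots,S_m$ be disjoint sets of nodes such that $\xi_i$ affects only the inputs of $S_0\cup S_i$. Given $\Pi$, let $A_i$ be the set of values of $\xi_i$ for which all nodes of $S_i$ accept their histories. Then
\[
\sum_{i=1}^m\E\,\KL\big(\mathrm{law}(\xi_i\mid\Pi)\,\big\|\,\pi_i|_{A_i}\big)\le\E\sum_{v\in S_0}|\ell_v| .
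\]
\end{lemma}

\begin{proof}
Let $m(\Pi)=\prod_i\pi_i(A_i)$ and $c(\Pi)=\sum_{v\in S_0}|\ell_v|$. Given $\Pi$, the vector $\xi$ has its prior law conditioned on a subset of $\prod_iA_i$ of measure $\Pr[\Pi]$. By superadditivity, the left side is at most $\E\log(m(\Pi)/\Pr[\Pi])$.

By Fact~\ref{fact:accept}(b), distinct transcripts that agree on $S_0$ have disjoint boxes $\prod_iA_i$. Kraft's inequality then gives
\[
\E\big[2^{-c(\Pi)}m(\Pi)/\Pr[\Pi]\big]=\sum_\Pi2^{-c(\Pi)}m(\Pi)\le1 .
\]
Jensen's inequality completes the proof.
\end{proof}

Give every pair an independent uniform color in $\{1,2\}$. A marked crossing pair is \emph{isolated} if it has no hub end and shares no end with another marked crossing pair. We use three choices of \emph{free variables}.
\begin{center}
\begin{tabular}{lll}
\hline
Scheme & Free variables & For the pairs $e$\\ \hline
1 & $(\omega_e,X_e)$ & $ab$ and the isolated pairs of color 1\\
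2 & $(\omega_e,Y_e)$ & $ab$ and the isolated pairs of color 2\\
3 & $(\omega_e,X_e,Y_e)$ & $ab$ and the isolated pairs of color 1\\ \hline
\end{tabular}
\end{center}
Let $\cF_i$ consist of the transcript and all random choices other than the free variables of Scheme $i$. In particular, $\cF_i$ determines $(U,\tau)$. Given $(U,\tau)$, let $\rho$ be the law on triples with
\[
\rho(w,x,y)\ \propto\ \Pr_\cM[W=w\mid\tau]\cdot\sigma_w(x,y).
\]
Put $\delta=n^{-0.2}$.

\begin{corollary}\label{cor:schemes}
Under $\cM$, each of the following distances has expectation $O(\delta)$:
\begin{enumerate}
\item[(i)] $\TV\big(\mathrm{law}(W,X\mid\cF_1),\ \rho(\cdot\mid Y)\big)$;
\item[(ii)] $\TV\big(\mathrm{law}(W,Y\mid\cF_2),\ \rho(\cdot\mid X)\big)$;
\item[(iii)] $\TV\big(\mathrm{law}(W,X,Y\mid\cF_3),\ \rho\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Work under $\mu$, with $\nu$ and the hubs chosen but no test pair. Fix everything except the scheme's variables on the isolated pairs of the relevant color. Apply Lemma~\ref{lem:decouple}, with these pairs as $S_1,\dots,S_m$ and with $S_0=Q\cup Q'$. Each hub is a uniformly random node, so the right side averages to $4tk$.

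There are $\Omega(n^{1.98})$ crossing pairs with no hub end. Each is marked and has the relevant color with probability $q/2$. Conditioning on this for a uniformly random such pair gives the experiment $\cM$ with that pair as $ab$; the color of $ab$ plays no role in the schemes. So under $\cM$ the divergence for $ab$, multiplied by the indicator that $ab$ is isolated, has expectation $O(tk/n^{0.48})=\ot(n^{-0.45})$. The pair $ab$ fails to be isolated with probability $O(qn)$. Now apply~\eqref{eq:standard}.
\end{proof}

We pass from $\cM$ to $\cN$ by multiplying probabilities by
\begin{equation}\label{eq:phi}
\varphi=\frac{\mathbf 1[W=\bot]}{\Pr_\cM[W=\bot\mid\tau]}\le2 .
\end{equation}
This at most doubles $\ell_1$-distances, and it turns $\rho$ into a multiple of $P_\bot$. In particular, (iii) shows that under $\cN$ the law of $(X,Y)$ given $U$ is within $O(\delta)$ of $P_\bot$ on average.

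\subsection{Most values are masked}

\begin{lemma}\label{lem:mask}
Under $\cN$, the expected fraction of values $w\in[d]$ that are not masked is $O(n^{-0.004})$.
\end{lemma}

\begin{proof}
We may work under $\mu$, and assume that $f_{ab}=\infty$ and that no pair containing $a$ or $b$ has an override. This costs $O(qn+pL)=o(n^{-0.004})$ in probability.

Let $h$ be the set of nodes on the side of $a$ in $Q$, in $Q'$, or in $Q\cup Q'$. We treat the three cases together. For a node $u\notin h\cup\{a\}$ and a weight $y\in B_j\cup\{\infty\}$, consider the following change to the input of $a$: set the weight of $au$ to $y$, redraw the fillers between $a$ and $h$, and keep everything else. Let $r(u,y)$ be the probability that $a$ then accepts $\ell_a$. Let $\beta(u)$ be the fraction of $y\in B_j$ with
\[
|r(u,y)-r(u,\infty)|>10^{-3}\,r(u,\infty),
\]
and put $\beta(u)=0$ on $h\cup\{a\}$. We first bound $\beta$ on the side of $a$, and then transfer the bound to $b$.

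\emph{The side of $a$.} Let $u$ be uniform in $V_{\nu0}\setminus(h\cup\{a\})$. Fix everything except the fillers between $a$ and $h\cup\{u\}$, and let $\gamma$ be their product law. Let $A$ be the set of their values for which $a$ accepts $\ell_a$. The probability of any particular history is at most the measure of its set $A$. Hence $\E\log(1/\gamma(A))\le k$.

The nodes of $h\cup\{u\}$ are exchangeable. By superadditivity, the marginal of $\gamma|_A$ on $au$ has expected divergence at most $k/t$ from the marginal $\gamma_u$ of $\gamma$. Its density with respect to $\gamma_u$ is $r(u,y)/\gamma(A)$. By~\eqref{eq:standard},
\[
\E\sum_y\gamma_u(y)\Big(\sqrt{r(u,y)/\gamma(A)}-1\Big)^2\le k/t .
\]
We have $\gamma_u(\infty)\ge1/2$, and $\gamma_u(y)=p/d$ for $y\in B_j$. Markov's inequality gives $\E\beta(u)=O(k/(tp))=\ot(n^{-0.01})$.

\emph{The side of $b$.} The function $\beta$ is determined by $a$, $j$, $\ell_a$, the input of $a$, the set $h$, and the lengths $|\nu(av)|$ for $v\in h$. Except with probability $\ot(n^{-1/2})$, we have $|\ell_a|\le\sqrt n$ and $a$ has at most $2pLn$ finite weights. In that case $\beta$ belongs to a fixed family of $2^{\ot(n^{0.98})}$ functions from the nodes to $[0,1]$.

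Each cluster is a uniformly random set of size $\Omega(n^{0.99})$. By Hoeffding's inequality for sampling without replacement, the average of a fixed function over it differs from the average over all nodes by more than $n^{-0.004}$ with probability $\exp(-\Omega(n^{0.982}))$. A union bound covers all clusters and all functions in the family. Since $b$ is uniform in $V_{\nu1}$, we obtain $\E\beta(b)=O(n^{-0.004})$.

\emph{Conclusion.} The same argument applies with $a$ and $b$ exchanged. Given $U$ and $w$, the acceptance events of $a$ and $b$ depend on disjoint fillers, so their probabilities multiply. Thus for uniform $w\in[d]$, the three ratios
\[
\frac{\sigma_w(\cdot,Y)}{\sigma_\bot(\cdot,Y)},\qquad
\frac{\sigma_w(X,\cdot)}{\sigma_\bot(X,\cdot)},\qquad
\frac{|\sigma_w|}{|\sigma_\bot|}
\]
all lie in $[0.997,1.003]$, except with probability $O(n^{-0.004})$. By the remark after~\eqref{eq:phi}, this remains true if $(X,Y)$ is drawn from $P_\bot$.

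So, except with probability $O(n^{-0.004})$ over $(U,w)$, the third ratio is in range and the first two are in range with $P_\bot$-probability at least $0.99$. For either marginal, the positive part of $\sigma_\bot-\sigma_w$ then has mass at most $0.013|\sigma_\bot|$. The $\ell_1$-distance is at most $(2\cdot0.013+0.003)|\sigma_\bot|$, so $w$ is masked.
\end{proof}

\subsection{The true threshold is checkable}

\begin{lemma}\label{lem:check}
Under $\cN$, with probability $1-o(1)$, the value $\tau$ is either not masked or checkable.
\end{lemma}

\begin{proof}
Fix the variables that are not free in Scheme 1, set $X=x$, and redraw the free variables of the pairs other than $ab$. Let $g(x)$ be the probability that the ends of these pairs and the nodes of $Q$ all accept their histories in $\Pi$. The function $g$ is determined by $\cF_1$. It is also determined by $\cF_2$, because none of these nodes sees a free variable of Scheme 2. For $w\in[d]\cup\{\bot\}$, put
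\[
Z_w=\sum_x\sigma_w(x,Y)\,g(x).
\]
Suppose we set $W=w$ and redraw all other free variables of Scheme 1. By Fact~\ref{fact:accept}(a), the transcript is again $\Pi$ with probability $Z_w/\pi'(Y)$.

Let $\theta$ be uniform in $[0,1]$ and independent of everything else. Define the random set
\[
G=\{x: g(x)\ge\theta\,g(X)\},
\]
which contains $X$.

\emph{Step 1: two ways to sample $G$.} Work under $\cM$. Let $D(x)$ be the law of $G$ given $(U,\tau)$ and $X=x$, and let it be the point mass at $\{x\}$ where this is undefined. Then (C1) holds. The set $G$ is generated from $g$ and $X$, both of which are determined by $\cF_2$. So by Corollary~\ref{cor:schemes}(ii) and (iii), the law of $(U,\tau,W,X,Y,G)$ is within $O(\delta)$ of the following one:
\begin{equation}\label{eq:viaX}
\text{draw $(U,\tau)$ from $\cM$, then $(W,X,Y)\sim\rho$, then $G\sim D(X)$.}
\end{equation}

Let $\bar g$ be the mean of $g$ under $\rho(\cdot\mid Y)$. Given $\cF_1$, the pair $(W,X)$ has density $g(x)/\bar g$ with respect to $\rho(\cdot\mid Y)$. Hence $(W,X,\theta g(X))$ has density $\mathbf 1[0\le c\le g(x)]/\bar g$ at $(w,x,c)$, with respect to $\rho(\cdot\mid Y)$ times Lebesgue measure. Replacing this density by $\mathbf 1[0\le c\le\bar g]/\bar g$ changes the law by exactly the distance in Corollary~\ref{cor:schemes}(i).

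After the replacement, $G$ is the set $\{x:g(x)\ge\theta\bar g\}$, which is independent of $(W,X)$ given $\cF_1$. Let $D'(y)$ be the law of this set given $(U,\tau)$ and $Y=y$. Using (iii) again, the law of $(U,\tau,W,X,Y,G)$ is also within $O(\delta)$ of the following one:
\begin{equation}\label{eq:viaY}
\text{draw $(U,\tau)$ from $\cM$, then $(W,X,Y)\sim\rho$, then $G\sim D'(Y)$.}
\end{equation}

\emph{Step 2: property (C2).} Let $\eta_w=\E_{(x,y)\sim P_w}\TV(D(x),D'(y))$, and let $\rho(w)$ denote the first marginal of $\rho$. Comparing~\eqref{eq:viaX} with~\eqref{eq:viaY} gives
\[
\E_\cM\sum_w\rho(w)\,\eta_w=O(\delta).
\]
Every masked $w>\tau$ has $\rho(w)\ge\rho(\bot)/(4d)$. Let $\eta$ be the maximum of $\eta_w$ over these $w$ and $w=\bot$. Then $\E_\cM[\rho(\bot)\eta]=O(d\delta)$. Since $\eta\le1$ depends only on $(U,\tau)$, Corollary~\ref{cor:schemes}(iii) and~\eqref{eq:phi} give
\[
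\E_\cN\eta\le2\E_\cM\big[\mathbf 1[W=\bot]\,\eta\big]=O(d\delta)=o(d^{-2}).
\]
So (C2) holds for $s=\tau$ with probability $1-o(1)$.

\emph{Step 3: property (C3).} Work under $\cN$. The variables that are not free in Scheme 1 have the same law under $\cN$ and $\cP$. Summing over transcripts gives
\[
\E_\cN\Big[\mathbf 1[ab\notin F(\Pi)]\,\frac{Z_\tau}{Z_\bot}\Big]\le\Pr_\cP[ab\notin F(\Pi)]=o(1).
\]
Also $\Pr_\cN[ab\in F(\Pi)]=o(1)$. This is because under $\mu$ the test pair is chosen from $\Omega(n^{1.98})$ pairs independently of the transcript, while $|F(\Pi)|\le n$. Therefore $Z_\tau/Z_\bot\to0$ in probability.

By the definition of $G$,
\[
\Gamma:=\frac{\sigma_\tau(G\times\{Y\})}{\sigma_\bot(\cdot,Y)}
\le\frac{Z_\tau}{Z_\bot}\cdot\frac{Z_\bot}{g(X)\,\sigma_\bot(\cdot,Y)}\cdot\frac1\theta .
\]
Given $\cF_1$, the variable $X$ has law $\sigma_\bot(x,Y)g(x)/Z_\bot$. So the middle factor has expectation at most 1, and $\Gamma\to0$ in probability.

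By~\eqref{eq:viaY} and~\eqref{eq:phi}, this remains true if, given $(U,\tau)$, we draw $Y$ from $P_\bot$ and $G$ from $D'(Y)$. So with probability $1-o(1)$ over $(U,\tau)$, the expectation of $\min(1,\Gamma)$ under this draw is at most $1/10$. For every $y$ and $G$,
\[
\sigma_\tau(G\times\{y\})\le\min(1,\Gamma)\,\sigma_\bot(\cdot,y)+|\sigma_\tau(\cdot,y)-\sigma_\bot(\cdot,y)| .
\]
Average over $G\sim D'(y)$ and sum over $y$. If $\tau$ is masked, the result is at most $|\sigma_\bot|/5$. Dividing by $|\sigma_\tau|\ge0.9|\sigma_\bot|$ gives (C3).
\end{proof}

\subsection{Few values are checkable}

\begin{lemma}\label{lem:count}
For every $U$ with $|\sigma_\bot|>0$, the number of checkable values is $O(t\log n)$.
\end{lemma}

\begin{proof}
Let $s_1<\dots<s_m$ be checkable, with distributions $D_i$ and $D'_i$. In the \emph{first experiment}, draw $(X,Y)\sim P_\bot$ and then independently $G_i\sim D'_i(Y)$ for all $i$. By the chain rule,
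\[
\sum_{i=1}^m I(X,Y;G_i\mid G_{<i})\le H(X,Y)\le4t\log(Ld+1).
\]
Suppose that $m>400\,t\log(Ld+1)$. Then some term, say the $i$th, is at most $1/100$. Let $K(G_{<i})$ be the law of $G_i$ given $G_{<i}$ in this experiment. By~\eqref{eq:standard},
\begin{equation}\label{eq:predict}
\E\,\TV\big(D'_i(Y),K(G_{<i})\big)\le1/10 .
\end{equation}
Let $\widetilde G$ be a fresh draw from $K(G_{<i})$. By (C1) and (C2), $X\notin G_i$ with probability at most $d^{-2}$. So $X\notin\widetilde G$ with probability at most $1/10+o(1)$.

The \emph{second experiment} is the same, except that $(X,Y)\sim P_{s_i}$. We keep the function $K$ from the first experiment, and compare the two in two ways.

First consider the law of $(X,G_{<i})$. Each earlier index $l<i$ satisfies (C2) both for $w=\bot$ and for $w=s_i$. So in either experiment, drawing each such $G_l$ from $D_l(X)$ instead changes the law by at most $i/d^2=o(1)$. The two laws of $X$ are within $1/10$, because $s_i$ is masked. Hence the two laws of $(X,G_{<i})$ are within $1/10+o(1)$. It follows that in the second experiment $X\notin\widetilde G$ with probability at most $2/10+o(1)$.

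Next consider the law of $(Y,G_{<i})$. The two laws of $Y$ are within $1/10$, and hence so are the two laws of $(Y,G_{<i})$. In the second experiment, the left side of~\eqref{eq:predict} is therefore at most $2/10$.

Together, these bounds show that in the second experiment $X\in G_i$ with probability at least $6/10-o(1)$. This contradicts (C3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
List the values that are unmasked or checkable for $U$. Under $\cN$, the list contains $\tau$ with probability $1-o(1)$, by Lemma~\ref{lem:check}. By Lemmas~\ref{lem:mask} and~\ref{lem:count}, with probability $1-o(1)$ its size is at most
\[
dn^{-0.003}+O(t\log n)\le2dn^{-0.003}.
\]

Under $\mu$, with probability $1-O(qn)$ no pair containing $a$ or $b$ has an override. The input is then the same as in $\cN$, and $U$ is determined by $(\alpha,f,a,b,\ell_a,\ell_b)$ and the hubs. Given the former, the hubs are independent of $\tau$. Fano's inequality for lists bounds the conditional entropy of $\tau$ by $1+\log(2dn^{-0.003})+o(\log d)$.
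\end{proof}

\section{Adding Up the Levels}\label{sec:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Choose $s_0,\dots,s_{L-1}$ independently given $z$. Every information quantity below is computed for fixed $z,s_0,\dots,s_{L-1}$ and then averaged over these strings. Let $T_j=(\tau_\nu)_{|\nu|=j}$ and $\Lambda_i=(\ell_{s_0},\dots,\ell_{s_{i-1}})$. For $0\le i\le L$ and $0\le j<L$, put
\[
u(i,j)=I(\ell_z;T_j\mid\Lambda_i,T_{<j}).
\]

We need two properties of $u$. First, for each fixed integer $r$,
\begin{equation}\label{eq:diag}
\sum_j u(j-r,j)\le k ,
\end{equation}
where the sum is over the terms that are defined. Indeed, the $j$th term is the drop in the entropy of $\ell_z$ when $T_j$ is added to the conditioning $(\Lambda_{j-r},T_{<j})$, and these conditionings grow with $j$.

Second, given $z|i$ and $s_0,\dots,s_{i-1}$, both $z$ and $s_i$ are uniform extensions of $z|i$. Hence
\begin{equation}\label{eq:swap}
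I(\ell_{s_i};T_j\mid\Lambda_i,T_{<j})=u(i,j).
\end{equation}

Now fix $j$. For a string $\nu$ of length at most $j$, let $T^\nu$ be the part of $T_j$ indexed by extensions of $\nu$. Let $C^\nu$ consist of $T_{<j}$ and the part of $T_j$ indexed by strings that lexicographically precede all extensions of $\nu$. For $i\le j$, define
\[
\Delta_i=I(\Lambda_i;T^{z|i}\mid C^{z|i}).
\]
For $i<j$ and $\nu=z|i$, the chain rule gives
\[
I(\Lambda_i;T^\nu\mid C^\nu)=I(\Lambda_i;T^{\nu0}\mid C^{\nu0})+I(\Lambda_i;T^{\nu1}\mid C^{\nu1}).
\]
The next bit of $z$ is uniform and independent of $\nu,s_0,\dots,s_{i-1}$. Therefore
\[
\Delta_{i+1}=\tfrac12\Delta_i+I\big(\ell_{s_i};T^{z|(i+1)}\mid\Lambda_i,C^{z|(i+1)}\big)\le\tfrac12\Delta_i+u(i,j).
\]
The inequality holds because the middle information term is one of the terms in a chain-rule expansion of~\eqref{eq:swap}. Since $\Delta_0=0$, we get $\Delta_j\le\sum_{r=1}^{j}2^{1-r}u(j-r,j)$.

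Finally, $\tau_{z|j}=T^{z|j}$ is independent of $C^{z|j}$. The chain rule and~\eqref{eq:swap} give
\begin{align*}
I(\ell_z,\ell_{s_j};\tau_{z|j})&\le I(\Lambda_j,\ell_{s_j},\ell_z;\tau_{z|j}\mid C^{z|j})\\
&\le\sum_{r=1}^{j}2^{1-r}u(j-r,j)+u(j,j)+u(j+1,j).
\end{align*}
Summing over $j$ and applying~\eqref{eq:diag} yields $2k+k+k=4k$.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

We run Bor\r{u}vka's algorithm with $O(n)$ messages per phase. Each component $C$ has a leader who knows $C$ and is known to its members. We use the following subroutine, with a star as the communication tree.

\begin{theorem}[\textsc{FindAny}, King et al.~\cite{KKT15}]
Let $S$ be a set of nodes with a leader, and let $H$ be a graph whose edges are known to their endpoints in $S$. For any constant $c$, with probability at least $1-n^{-c}$ the leader can find an edge of $H$ leaving $S$, or determine that there is none. In expectation this takes $O(1)$ broadcast-and-echo steps with $O(\log n)$-bit messages.
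\end{theorem}

Algorithm~\ref{alg:min} finds the lightest edge leaving $C$ by solving the problem on growing random induced subgraphs. Small subgraphs are cheap, and each subgraph needs only a few improvements over the previous one.

\begin{algorithm}[!ht]
\caption{\textsc{Lightest-Edge}$(C)$}\label{alg:min}
\begin{algorithmic}[1]
\State The leader draws independent functions $h_1,\dots,h_\lambda:[n]\to\{0,1\}$, where $\lambda=3\lceil\log n\rceil$. Each is $8$-wise independent and unbiased, with an $O(\log n)$-bit seed.
\State Let $N_i=\{v:h_1(v)=\dots=h_i(v)=0\}$ and $S_i=C\cap N_i$. The leader sends the $i$th seed to the nodes of $S_i$.
\State $e^*\gets$ a dummy edge heavier than all others
\For{$i=\lambda,\dots,0$ with $S_i\neq\emptyset$}
\While{\textsc{FindAny} returns an edge $uv$ with $u\in S_i$, $v\in N_i\setminus C$, lighter than $e^*$}
\State The leader announces $uv$ to $S_i$, and each node of $S_i$ contacts $u$ and $v$.
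\State Node $u$ reports its lightest edge to $N_i\setminus S_i$, and $v$ reports its lightest edge to $S_i$.
\State $e^*\gets$ the lighter of the two. The leader sends $e^*$ to $S_i$ before each search.
\EndWhile
\EndFor
\State \Return $e^*$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:min}
With error-free calls to \textsc{FindAny}, Algorithm~\ref{alg:min} returns the lightest edge leaving $C$, if there is one. It uses $O(|C|)$ messages and $O(\log n)$ rounds in expectation.
\end{lemma}

\begin{proof}
Let $E_i$ be the set of edges between $S_i$ and $N_i\setminus C$. After stage $i$, the edge $e^*$ is the lightest edge of $E_i$, if this set is nonempty. Since $N_0$ contains all nodes, the output is correct.

Consider a stage $i<\lambda$, and condition on $h_1,\dots,h_i$. After $uv$ is processed, no edge of $E_i$ at $u$ or $v$ is lighter than $e^*$. So the edges returned in this stage form a matching in $E_i$, and all of them are lighter than every edge of $E_{i+1}$.

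Sort $E_i$ by weight. For $s\ge1$, fix a matching of size $s$ inside the shortest prefix that contains one. If the stage makes at least $s$ iterations, then none of these $s$ edges belongs to $E_{i+1}$. The events that they do belong to $E_{i+1}$ are $4$-wise independent and have probability $1/4$. By the fourth-moment inequality, all of them fail with probability $O(s^{-2})$. So the expected number of iterations is $O(1)$.

Stage $i$ thus takes $O(1)$ rounds and $O(|S_i|)$ messages in expectation, and $\E|S_i|=|C|/2^i$. Stage $\lambda$ is nonempty with probability at most $n^{-2}$, and it makes at most $n$ iterations of expected cost $O(n)$. Distributing the seeds takes $\lambda$ rounds and $\sum_{i\ge1}|S_i|$ messages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each phase, all components run Algorithm~\ref{alg:min} in parallel. A link is used by at most two of these runs, namely those of the components of its endpoints. A leader aborts its run before it exceeds a sufficiently large constant times either bound in Lemma~\ref{lem:min}. Each run then completes with probability at least $1/2$.

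The leaders send the edges they found to node $1$, which merges components and tells each node its new leader. Each node then reports to that leader. A phase uses $O(n)$ messages and $O(\log n)$ rounds.

The expected number of components that still have an outgoing edge falls by a factor of $3/4$ per phase. So after $O(\log n)$ phases there are none, with probability at least $1-n^{-2}$. For large enough $c$, all calls to \textsc{FindAny} are correct with probability at least $1-n^{-2}$. Finally, node $1$ sends each tree edge to its endpoints. Rooting the tree and sending each parent edge through the child does this in two rounds.
\end{proof}

\end{document}
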